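# Verifying Finite-Horizon Constrained Occupation Time with Polylogarithmic Size and Slack under Dominated Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a stochastic discrete-time system with finitely many control inputs visits a target at least $k$ times by time $N$, before leaving a safe set. We give sound barrier conditions on the original state space, with neither a clock nor a visit counter. Our main result is a converse for systems whose transition laws are dominated by a measure of finite mass $B$. These include finite Markov decision processes (MDPs) and systems with additive noise of bounded density on a bounded safe set. For them, $\mathrm{poly}(B,\log N,1/\varepsilon)$ barriers bound the maximal probability from above and the minimal probability from below, tightly up to an error $\varepsilon$ and a slack of $\mathrm{poly}(B,\log N,1/\varepsilon)$ visits in $k$. No mixing assumption is needed. For finite MDPs, these bounds are computable in time polynomial in $1/\varepsilon$ and the input size, with $N$ and $k$ in binary. Some slack is necessary for this: with state set $S$, the problem is NP-hard with slack $|S|^{1-\alpha}$, for every fixed $\alpha\in(0,1)$.

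## 1 Introduction

Many tasks of autonomous systems are cumulative and have a deadline. An inspection robot, for instance, must collect a given number of readings within one shift without leaving its workspace. Such a task is described by the *constrained occupation time*, the number of target visits made up to time $N$ and before any safety violation.

Xue, Wang and Ong [22] introduced barrier certificates for the probability that this number is at least $k$. Their barriers are rescaled at each visit, so that the size of the conditions does not grow with $k$. The conditions are sufficient, but they carry no guarantee of accuracy. Dynamic programming is exact, but it uses one function for each value of the clock and the counter. This leaves open whether a certificate can be both small and accurate.

The two counters cannot be coarsened separately. The probability often falls from near one to near zero as $k$ moves by about $\sqrt N$, and sometimes by much less. A method that blurs $k$ or $N$ by a fixed fraction misses this transition. Control adds a further difficulty, since an optimal controller may use the exact values of both counters.

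We show that, under dominated transitions, both counters can be compressed after a change of coordinates. The coordinates are the time left and the lead over a constant-rate schedule. Our contributions are as follows.

1. **Counter-free barrier conditions.** Replacing scalar multipliers by matrices gives linear conditions that bound the probability under every controller (Theorem 1).
2. **A stability theorem.** Under dominated transitions, small relative perturbations of the two coordinates are worth only polylogarithmically many visits and a small probability (Theorem 2). This is the main technical result.
3. **A converse of polylogarithmic size.** Under the same assumption, there are certificates of size $\mathrm{poly}(B,\log N,1/\varepsilon)$ that are tight up to $\varepsilon$ and a slack of the same order of growth (Theorem 3).
4. **Complexity for finite MDPs.** The same guarantee is achieved in polynomial time (Corollary 2), while slack $|S|^{1-\alpha}$ is NP-hard (Theorem 4).

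### Related Work

**Barrier Certificates.** Stochastic barrier certificates were developed for safety in [12]. Converse theorems are known for reach-avoid properties [19, 21] and $\omega$-regular properties [1]. Finite horizons can be handled by time-varying certificates [10], and visit counts by explicit counters [17]. The closest work is [22], together with its continuous-time counterpart [20]. We take the problem and the absorbing construction from [22], and add control inputs.

**Binary Horizons and Budgets.** Model-checking algorithms for several cost bounds run through the counter values [3, 8], and so take time exponential in $\log N$.

- With a binary horizon, deciding whether an action is exactly optimal is EXPTIME-complete already for reachability, which is the case $k=1$ [4].
- With binary weights, gaining a given utility within a given cost almost surely is EXPTIME-complete [7].
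- Logarithmic dependence on the horizon was obtained in [16] for expected rewards, under stability assumptions.

We know of no earlier polynomial-time algorithm for our problem on general finite MDPs whose slack is polylogarithmic in $N$.

**Borrowed Techniques.** Perturbing a Bellman equation and then smoothing its solution is Krylov's method [9]. Searching for supersolutions in a linear space is approximate linear programming [6]. Vector barriers appear in [14]. Our proof of stability uses a last-exit decomposition, related to the loop erasure used for hitting times in [11]. The encoding by residues in the hardness proof comes from [15].

Section 2 states the problem and two tools. Section 3 contains the results, Section 4 gives examples, and Section 5 concludes.

**Notations.** We write $\mathbf 1_A$ for an indicator and $a_+=\max(a,0)$. All sets and functions are Borel. Constants in $O(\cdot)$ are absolute.

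## 2 Preliminaries

### 2.1 Problem Formulation

Consider the system
$$X_{s+1}=f(X_s,u_s,d_s),\qquad s\ge0,$$
with state $X_s\in\mathbb R^n$, i.i.d. disturbances $d_s$, and inputs $u_s$ in a finite set $\mathcal U$. A controller may randomize and may use the whole history. The setting of [22] is $|\mathcal U|=1$.

Let $\mathcal X$ be the safe set, $\mathcal T\subseteq\mathcal X$ the target, and $\tau_{\rm safe}$ the first exit time from $\mathcal X$. For a finite horizon $N\ge1$, the constrained occupation time is
$$N_{\mathcal T}(N)=\sum_{s=0}^{N}\mathbf 1_{\mathcal T}(X_s)\,\mathbf 1_{\{s<\tau_{\rm safe}\}}.$$
Let $p^+(x,k)$ and $p^-(x,k)$ be the supremum and infimum of $\mathbb P(N_{\mathcal T}(N)\ge k)$ over controllers, when $X_0=x$.

**Problem 1.** Given $1\le k\le N+1$ and $\varepsilon\in(0,1/2]$, certify bounds $\overline p,\underline p$ with
$$p^+(x,k)\le\overline p(x)\le p^+(x,k-\Delta)+\varepsilon,\qquad p^-(x,k+\Delta)-\varepsilon\le\underline p(x)\le p^-(x,k),\tag{1}$$
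using few barrier functions and a small *slack* $\Delta$.

### 2.2 Martingales and Smoothing

**Proposition 1 ([18]).**

1. If $M$ is a supermartingale with values in $[0,1]$ and $\sigma\le\sigma'$ are bounded stopping times, then
$$\mathbb E(M_{\sigma'}-M_\sigma)^2\le\mathbb E\big[(1-M_{\sigma'})^2-(1-M_\sigma)^2\big].$$
2. If $M$ is a square-integrable martingale, then $\mathbb P(\max_{s\le j}|M_s|\ge a)\le\mathbb EM_j^2/a^2$ for $a>0$.

Part 1 is optional stopping, since the two sides differ by $2\,\mathbb E[(1-M_\sigma)(M_\sigma-M_{\sigma'})]\ge0$.

For $m\ge2$, let $\lambda_0,\dots,\lambda_{m-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,m-1$, and put $\beta=2^{1-m}$. Let $\xi=(\xi_1,\xi_2)$ have independent coordinates, each a sum of $m$ independent uniform variables on $[-4,4]$.

**Proposition 2.** Let $\varphi:\mathbb R^2\to[0,2]$ and $\hat\varphi(z)=\mathbb E\varphi(z+\xi)$. For all $z\in\mathbb R^2$ and $\alpha\in[-1,1]^2$,
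$$\Big|\hat\varphi(z+\alpha)-\sum_{i,j<m}\lambda_i(\alpha_1)\lambda_j(\alpha_2)\,\hat\varphi(z+(i,j))\Big|\le\beta .$$

*Proof.* Each uniform average turns one derivative into a difference quotient over length $8$. Hence the $m$-th derivative of $\hat\varphi$ along either axis is essentially bounded by $2\cdot4^{-m}$. Since $\prod_{i<m}|\alpha_1-i|\le m!$, interpolation in one variable has error at most $2\cdot4^{-m}$. Newton's formula and $|\binom{\alpha_1}{j}|\le1$ give $\sum_i|\lambda_i(\alpha_1)|\le2^m-1$. Interpolating in the two variables in turn gives an error of at most $2^m\cdot2\cdot4^{-m}=\beta$. ∎

## 3 Quantitative Verification without a Clock or a Counter

Following [22], we freeze the system when it becomes unsafe.

**Definition 1.** The *absorbed system* has state space $S=\mathcal X\cup\{\partial\}$, where one absorbing state $\partial$ replaces all unsafe states. Its transition kernel is $K(x,u,\cdot)$. We write $\mathbb E_{x,u}$ for expectation over $X'\sim K(x,u,\cdot)$.

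From now on $X_s$ denotes the absorbed system. With $r=\mathbf 1_{\mathcal T}$, we have $N_{\mathcal T}(N)=\sum_{s=0}^Nr(X_s)$. The proofs of Theorems 1–3 use only that $r$ maps $S$ to $\{0,1\}$.

**Assumption 1 (Dominated Transitions).** There is a measure $\nu$ on $S$ with $B:=\nu(S)<\infty$ and $K(x,u,\cdot)\le\nu$ for all $x,u$.

Necessarily $B\ge1$. A finite MDP satisfies the assumption with $B=|S|$.

Put $H=N+1$, $L=\lceil\log_2H\rceil+2$ and $\theta=k/H$. A *position* is a pair $z=(t,y)$. Here $t$ is the number of instants left, and the *lead* $y$ is the number of visits so far minus $\theta$ times the elapsed time. A step from state $x$ adds
$$g(x)=(-1,\ r(x)-\theta)$$
to the position. For $t\in\mathbb Z$ and $y\in\mathbb R$, define
$$V(x,t,y)=\mathbf 1_{\{y\ge|t|\}}\quad(t\le0),\qquad V(x,z)=\max_u\mathbb E_{x,u}V(X',z+g(x))\quad(t\ge1).$$

**Lemma 1.**

1. $V(x,H,\Delta)=p^+(x,k-\Delta)$ for every integer $\Delta$.
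2. $V(x,z)\ge\mathbb E_{x,u}V(X',z+g(x))$ for all $x,u,z$.
3. $V(x,t',y')\ge V(x,t,y)$ whenever $y'-y\ge|t'-t|$.
4. For $t\ge0$, $V(x,t,y)=1$ if $y\ge t$, and $V(x,t,y)=0$ if $y<-t$.

*Proof.* Part 1 is finite-horizon dynamic programming [5]. Part 2 is immediate for $t\ge1$, and follows from $|r-\theta|\le1$ for $t\le0$. For part 3, $V$ is nondecreasing in $y$, so it suffices to show $V(x,t\pm1,y+1)\ge V(x,t,y)$. This is a direct check when both time arguments are at most $1$, and the recursion preserves it. Part 4 follows from part 3 by comparison with time $0$. ∎

### 3.1 Matrix-Multiplicative Barriers for Upper Bounds

We cover the positions by dyadic boxes and place a coarse grid on each box. Every grid point indexes one barrier function on $S$. A step of the system is much smaller than the grid spacing, so it is represented by interpolation weights.

Fix $m\ge2$ and a power of two $D$ with $54m\le D\le H$.

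- A *mode* is a pair $\mu=(T,Y)$ of powers of two with $D\le T\le H$ and $D\le Y\le2H$. Its *box* is $[T,2T)\times(-Y,Y)$.
- For $z=(t,y)$ with $D\le t\le H$ and $|y|\le H$, let $\mu(z)$ be the mode with least $Y$ whose box contains $z$. This mode has $Y\le\max(D,2|y|)$.
- An *exit point* of $\mu$ is a point of $\{0,\dots,H\}\times[-H,H]$ that lies in $[T-1,2T)\times(-Y-1,Y+1)$ but outside the box.
- The *grid* $\Gamma_\mu$ is the part of the lattice $\frac TD\mathbb Z\times\frac YD\mathbb Z$ inside $[T/2,3T]\times[-2Y,2Y]$. A lattice point is *near* $z$ if it is within $5m$ lattice spacings of $z$ in each coordinate.

Number the modes $\operatorname{rk}\mu=1,2,\dots$ by increasing $T$ and, for equal $T$, by decreasing $Y$. Then $\operatorname{rk}\mu<L^2$. If $z$ is an exit point of $\mu$ with $t\ge D$, then $\operatorname{rk}\mu(z)<\operatorname{rk}\mu$. Since $D\ge54m$, all indices used below belong to the grids.

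**Theorem 1 (Soundness).** Suppose that functions $v_{\mu,\gamma}:S\to[0,2]$, for $\gamma\in\Gamma_\mu$, satisfy the following conditions.

1. **Drift condition.** If $\gamma$ is near a point of the box of $\mu=(T,Y)$, then for all $x,u$,
$$v_{\mu,\gamma}(x)\ge\beta+\sum_{i,j<m}\lambda_i\Big(-\frac DT\Big)\lambda_j\Big(\frac{(r(x)-\theta)D}Y\Big)\,\mathbb E_{x,u}\,v_{\mu,\gamma+(iT/D,\,jY/D)}(X').\tag{2}$$
2. **Switching condition.** If $z$ is an exit point of $\mu$ with $t\ge D$, and $\gamma\in\Gamma_\mu$ and $\gamma'\in\Gamma_{\mu(z)}$ are near $z$, then $v_{\mu,\gamma}\ge v_{\mu(z),\gamma'}$.
3. **Terminal condition.** If $\gamma$ is near an exit point of $\mu$ with $t<D$ and $y\ge-D$, then $v_{\mu,\gamma}\ge1$.

Then, for all $x$,
$$p^+(x,k)\le\overline p(x):=\max\{v_{\mu(H,0),\gamma}(x):\gamma\text{ near }(H,0)\}.$$

*Proof.* **Step 1: Smoothing.** Put $\xi_\mu=(\xi_1T/D,\xi_2Y/D)$. Let $\lfloor\cdot\rfloor_\mu$ round down to the lattice of $\mu$, and set $v_{\mu,\gamma}=0$ outside $\Gamma_\mu$. Define
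$$U_\mu(x,z)=\mathbb E\,v_{\mu,\lfloor z+\xi_\mu\rfloor_\mu}(x).$$
This is a convex combination of barriers indexed by points near $z$. For $z$ in the box, average (2) over $\gamma=\lfloor z+\xi_\mu\rfloor_\mu$ and apply Proposition 2 in lattice units. We obtain
$$U_\mu(x,z)\ge\mathbb E_{x,u}U_\mu(X',z+g(x)).\tag{3}$$

**Step 2: Induction.** We show by induction on $t$ that $U_\mu(x,z)\ge V(x,z)$ at all box points and exit points of $\mu$ with $t$ an integer and $|y|\le H-t$.

For a box point, $z+g(x)$ is again a box point or an exit point, so (3) applies. For an exit point with $t\ge D$, the switching condition gives $U_\mu\ge U_{\mu(z)}$ at $z$, and $z$ is a box point of $\mu(z)$. For an exit point with $t<D$, use the terminal condition and Lemma 1(4). Taking $z=(H,0)$ finishes the proof. ∎

Theorem 1 does not need Assumption 1. In vector form, (2) multiplies the expected barrier by one matrix on the target and by another off it. These matrices play the role of the scalar multipliers in [22].

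### 3.2 Stability under Relative Perturbations

The grids resolve $t$ and $y$ only up to a small relative error. We now show that such errors are harmless, even when the controller chooses them.

Fix $\eta\in(0,1)$ and $c\ge1$. A *jump* takes no time and replaces $(t,y)$ by
$$(t',\ y+\eta|y|+c),\qquad t'\in\mathbb Z,\quad|t'-t|\le\eta t .$$
For $t\ge0$, let $V_j(x,t,y)$ be the maximal probability of finishing with $t=0$ and $y\ge0$ when the controller may make at most $j$ jumps. This is a finite-horizon problem with finitely many choices at each stage, so it has a deterministic optimal strategy. The function $V_j$ is nondecreasing in $j$ and $y$, and it satisfies Lemma 1(2) for $t\ge1$. Moreover $V_0=V$, and $V_{j+1}(x,z)\ge V_j(x,z')$ if one jump leads from $z$ to $z'$.

**Theorem 2 (Stability).** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\varepsilon\in(0,1/2]$ and $c\ge1$, and put
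$$Q=\lceil CB^4L^{23}\varepsilon^{-9}\rceil,\qquad R=L^2,\qquad\eta=\frac1{QR},\qquad\Delta=8(Q+Rc).$$
Then $V_R(x,H,0)\le V(x,H,\Delta)+\varepsilon$ for all $x\in S$.

The proof follows an optimal run with jumps and evaluates $V$ at a *shadow position*. Occasionally we shift the shadow by plus or minus the displacement of a recent piece of the run. Suitably chosen shifts gain more lead than the jumps do (Steps 1–3). They also leave $V$ almost unchanged. The reason is that $V$, seen from the moving position, rarely changes shape, and domination then makes recent displacements approximate periods of $V$ (Steps 4–5).

*Proof.* If $H\le2Q$, then $V(x,H,\Delta)=1$. So assume $H>2Q$.

Let $C_0$ be the absolute constant found in Step 1. Choose $C_1$, $C_2$ and $C$ sufficiently large, in this order, and put
$$\kappa=\frac{C_1L^2}{\varepsilon Q},\qquad\bar q=3\kappa L,\qquad\Lambda=C_0QL\bar q=\frac{3C_0C_1L^4}{\varepsilon},$$
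$$\zeta=\frac{\varepsilon\kappa Q}{128\Lambda}=\frac{\varepsilon}{384C_0L^2},\qquad\delta=\frac{\varepsilon^3}{C_2B^2L^7},\qquad W_0=\frac{4BQ}\zeta+2Rc .$$
We may assume that $\kappa Q\ge48$, $\bar q\le1/16$ and $\kappa W_0/2\le Q+Rc$.

Fix an optimal strategy for $V_R(x,H,0)$ and call its run the *reference run*. Let $\tilde z_s$ be its position at time $s$, after any jumps made at that time. Let $\tau$ be the first time at which the $t$-coordinate of $\tilde z_s$ is below $Q$. All jumps together multiply $t$ by a factor in $[1-1/Q,1+2/Q]$. Hence $1\le\tau\le2H$, and the $t$-coordinate at time $\tau$ is at least $Q/2$.

**Step 1: Cut the run into blocks.** We partition $(0,\tau]$ into consecutive blocks $I=(a,a']$, and maintain a number $W$ that starts at $W_0$.

Suppose a block starts at $\tilde z_a=(t_I,y_I)$. Its *level* $G_I$ is the least power of two that is at least $W/Q$. The block ends at the first $a'>a$ at which one of the following holds:

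- (i) $a'-a=\lfloor t_I/Q\rfloor$;
- (ii) $|h_I|\ge3G_I$, where $h_I=\sum_{s=a}^{a'-1}(r(X_s)-\theta)$;
- (iii) a jump occurs at $a'$, or $a'=\tau$.

Write $\ell_I=a'-a$ for its length and $e_I=(-\ell_I,h_I)$ for its displacement. Within the block, the partial sums of $r-\theta$ have absolute value at most $4G_I$. Let $(t_I',y_I')=(t_I,y_I)+e_I$, and define $w_I$ by
$$e_I=-\frac{\ell_I}{t_I'}\,(t_I',y_I')+(0,w_I).\tag{4}$$
Equivalently,
$$y_I'=\frac{t_I'}{t_I}(y_I+w_I),\qquad w_I=\frac{t_I}{t_I'}h_I+\frac{\ell_I}{t_I'}y_I.\tag{5}$$
At the end of the block, increase $W$ by $2|w_I|$. Let $W_*$ be the final value of $W$.

By (5), a block increases $|y|$ by at most $|w_I|$. A jump increases $|y|$ to at most $(1+\eta)|y|+c$. Since $(1+\eta)^R\le2$,
$$|y|\le W\quad\text{at block boundaries, before and after each jump.}\tag{6}$$
Telescoping gives $\sum_I\ln(t_I/t_I')\le\ln H+R\eta\le L$. Hence
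$$\sum_I\ell_I/t_I'\le2L.\tag{7}$$
We always have $|y|\le4H+W_0$, so (4) and (7) give $W_*/W_0=O(HL)$. The levels therefore lie in a fixed set of $O(L)$ values.

A block of kind (i) has $\ln(t_I/t_I')\ge1/(2Q)$. A block of kind (ii) has $|w_I|\ge3G_I-2W/Q\ge W/Q$ by (5) and (6), so it multiplies $W$ by at least $1+2/Q$. There are at most $R+1$ blocks of kind (iii). Thus there are at most $C_0QL$ blocks, for an absolute constant $C_0\ge1$.

Let $I^+=(a',a'+\ell_I]$, and call $[a,a'+\ell_I]$ the *window* of $I$. Both are truncated at $\tau$. The *type* of $I$ is $(\ell,G_I)$, where $\ell$ is the power of two with $\ell/2<\ell_I\le\ell$. There are $O(L^2)$ types. We record two facts.

- **(F1)** A given time lies in at most four windows with a given $\ell$, since their starting times are more than $\ell/2$ apart. So it lies in at most $4L$ windows in all.
- **(F2)** If $s>a$ lies in the window of $I$, the reference $t$-coordinate stays at least $t_I/2$ from time $a$ through the end of the block containing $s$. Indeed, at most $4t_I/Q$ steps elapse, and jumps change $t$ by at most $2t_I/Q$.

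**Step 2: Define the shadow position.** Start from $Z_0=(H,\Delta)$, and put $Z_s^-=Z_{s-1}+g(X_{s-1})$ for $1\le s\le\tau$. The shadow ignores the jumps.

Each completed block receives a rate $q_I\in[-\bar q,\bar q]$, specified below, with sign $\sigma_I$. At time $s$, we use fresh randomness to select at most one block with $s\in I^+$, choosing $I$ with probability $|q_I|/\ell_I$. By (F1), these probabilities sum to at most $16\bar q\le1$. If $I$ is selected, we make the *shift*
$$Z_s=Z_s^-+\sigma_Ie_I-(0,2\zeta G_I).$$
Otherwise $Z_s=Z_s^-$. The reference run does not see this randomness. Given the reference run, the expected number of shifts is at most $\Lambda$.

Let $M_s$ be the sum, up to time $s$, of the selected vectors $\sigma_Ie_I$ minus their conditional means. Given the entire reference run, $M$ is a martingale. Define the *offset*
$$o_s=\sum_{I\text{ completed by time }s}q_Ie_I+M_s-(\text{sum of the jump vectors up to time }s).$$
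Then
$$Z_s=\tilde z_s+(0,\Delta)+o_s-\pi_s-\Big(0,\ 2\zeta\sum_{\text{shifts so far}}G_I\Big).\tag{8}$$
Here $\pi_s$ is the sum of $q_Ie_I\,(a'+\ell_I-s)_+/\ell_I$ over the completed blocks $I=(a,a']$.

At a block boundary, write the offset uniquely as
$$o=b\,\tilde z+(0,P),$$
where $\tilde z$ is the current reference position. Initially $b=P=0$. Using the value of $b$ at the start of $I$, we set
$$q_I=b+\kappa\operatorname{sign}(w_I),\quad\text{clipped to }[-\bar q,\bar q].$$

**Step 3: The shadow wins when the reference run does.** Condition on the reference run. The pair $(b,P)$ changes in three ways.

*Blocks.* If $q_I$ is not clipped, the term $b\,e_I$ moves $b\tilde z$ along with $\tilde z$. By (4), the remaining term changes $b$ by at most $\kappa\ell_I/t_I'$ and raises $P$ by $\kappa|w_I|$.

*Jumps.* A jump by a vector $j$ turns the offset into $b(\tilde z+j)+(0,P)-(1+b)j$. If $|b|\le1$, this changes $b$ by at most $4\eta$. By (6), it changes $P$ by at most $6\eta W_*+2c$. Over all jumps, these changes total at most $\kappa$ and $\kappa W_*/8+2Rc$, respectively.

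*Noise.* We express each increment of $M$ in the coordinates $(b,P)$ at the end of the block in which it occurs. These linear maps are deterministic under our conditioning. By (F2) and (6), a selectable vector $e_I$ has coordinates bounded by $2/Q$ and by $4G_I+2W_*/Q\le10W_*/Q$. So the two resulting martingales have variances at most $4\Lambda/Q^2$ and $100\Lambda W_*^2/Q^2$. By Proposition 1(2), they stay within $\kappa$ and $\kappa W_*/8$ of zero, except with probability at most $6404\Lambda/(\kappa Q)^2\le\varepsilon/4$.

By Markov's inequality, there are at most $4\Lambda/\varepsilon$ shifts, except with probability $\varepsilon/4$. Work outside these two exceptional events.

Induction and (7) give $|b|\le2\kappa L+2\kappa\le\bar q-\kappa$ throughout, so no rate is clipped. The last term of (8) has size at most $2\zeta\,(2W_*/Q)(4\Lambda/\varepsilon)=\kappa W_*/8$. The blocks raise $P$ by $\kappa(W_*-W_0)/2$ in total. Therefore, at time $\tau$,
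$$P-2\zeta\sum_{\text{shifts}}G_I\ \ge\ \frac{\kappa(W_*-W_0)}2-\frac{3\kappa W_*}8-2Rc\ \ge\ -Q-3Rc.\tag{9}$$

Write $\tilde z_\tau=(t,y)$, so that $Q/2\le t<Q$. By (F2), a block contributing to $\pi_\tau$ has $t_I<2Q$ and hence length one. So only the last block contributes, and both coordinates of $\pi_\tau$ have size at most $1$. By (8), the $t$-coordinate of $Z_\tau$ lies in $[0,2Q]$.

After time $\tau$, jumps cannot change $t$, because $\eta t<1$. Fewer than $Q$ steps and at most $R$ jumps remain. They reduce the deficit $(-y)_+$ to no less than $(-y)_+/2-Q-Rc$. So if the reference run succeeds, then $y\ge-2(Q+Rc)$. In that case (8) and (9) show that the lead of $Z_\tau$ is at least
$$\Delta-4(Q+Rc)-(Q+3Rc)-1\ge2Q .$$
Lemma 1(4) then gives $V(X_\tau,Z_\tau)=1$. Hence
$$\mathbb E\,V(X_\tau,Z_\tau)\ge V_R(x,H,0)-\varepsilon/2.\tag{10}$$

**Step 4: The shape of $V$ rarely changes.** We now drop the conditioning. Let $\mathcal F_s$ be generated by the states and selections up to time $s$. The following are $\mathcal F_{s-1}$-measurable: the event $\{s\le\tau\}$, the position $Z_s^-$, and the blocks with $s\in I^+$ together with their rates and types.

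Fix a type $(\ell,G)$. Let $\rho$ be counting measure times Lebesgue measure on $\mathbb Z\times\mathbb R$, normalized to give mass one to
$$\mathcal R=\{-2\ell,\dots,2\ell\}\times[-14G,14G].$$
The normalizing constant is at most $140\ell G$.

We define *renewal* times recursively, starting with time $0$. For $1\le s\le\tau$, let $\sigma$ be the last renewal before $s$, and put
$$\Psi_s=V(X_\sigma,Z_\sigma+\cdot),\qquad A_s=\{x'\in S:\|V(x',Z_s^-+\cdot)-\Psi_s\|_{L^2(\mathcal R,\rho)}\le\delta\}.$$
Time $s$ is a renewal if $X_s\notin A_s$ or a shift occurs at $s$. The set $A_s$ is determined by $\mathcal F_{s-1}$.

By Lemma 1(2), for each $\omega\in\mathcal R$ the process $V(X_s,Z_s+\omega)$ is a supermartingale between shifts. Apply Proposition 1(1) from each renewal to the next one (or to $\tau$), stopping just before any shift. Integrate over $\omega$ and sum. The right-hand sides telescope, up to an error of at most one per shift. Therefore
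$$\delta^2\,\mathbb E\,\#\{s:X_s\notin A_s\}\le1+\Lambda .$$
If $\nu(A_s)<1/2$, then Assumption 1 gives $\mathbb P(X_s\notin A_s\mid\mathcal F_{s-1})\ge1/2$. So the expected number of such times is at most $2(1+\Lambda)/\delta^2$.

Call a time $s$ *bad* for this type if it is a renewal, if $\nu(A_s)<1/2$, or if a block with a new level starts at $s$. The expected number of bad times is $O(\Lambda/\delta^2)$. Call a block *clean* if its window contains no time that is bad for its own type. By (F1),
$$\mathbb E\,\#\{\text{blocks that are not clean}\}=O(L^2\Lambda/\delta^2).\tag{11}$$

**Step 5: A clean block gives an approximate period.** Let $I=(a,a']$ be clean, of type $(\ell,G)$. Throughout its window, $Z_s=Z_s^-$, $\nu(A_s)\ge1/2$, and $\Psi_s$ equals a single function $\Psi$.

Suppose $s,s'\in[a,a']$ and $x'\in A_s\cap A_{s'}$, and put $e=Z_{s'}-Z_s$. Compare both $\Psi(\omega+e)$ and $\Psi(\omega)$ with $V(x',Z_{s'}+\omega)$. This gives
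$$\int_{\{\omega:\ \omega,\ \omega+e\in\mathcal R\}}|\Psi(\omega+e)-\Psi(\omega)|\,d\rho\le2\delta.\tag{12}$$

Set $s_1=a$. Let $s_i'$ be the last time in $[s_i,a']$ with $A_{s_i}\cap A_{s_i'}\ne\emptyset$. If $s_i'<a'$, continue with $s_{i+1}=s_i'+1$. The sets $A_{s_i}$ are pairwise disjoint, so there are at most $2B$ of them. Put
$$\hat e=\sum_i(Z_{s_i'}-Z_{s_i}).$$
Then $e_I-\hat e$ is a sum of fewer than $2B$ single steps. Since $\zeta G\ge4B$, every partial sum of $\hat e$ lies in $[-\ell,0]\times[-5G,5G]$.

Let $\mathcal R_0=\{-\ell,\dots,\ell\}\times[-9G,9G]$. Adding (12) along these partial sums, or along their negatives, gives
$$\int_{\mathcal R_0}|\Psi(\omega\pm\hat e)-\Psi(\omega)|\,d\rho\le4B\delta.$$
Hence, for every $s$ in the window and every $x'\in A_s$,
$$\int_{\mathcal R_0}|V(x',Z_s+\omega\pm\hat e)-V(x',Z_s+\omega)|\,d\rho\le6B\delta.\tag{13}$$

We turn this average into a bound at the actual shadow positions. A shift by $I$ raises $V$ by at most
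$$F_I(x',z)=\big(V(x',z+\sigma_Ie_I-(0,2\zeta G))-V(x',z)\big)_+ .$$
By Lemma 1(3) and $\zeta G\ge4B$, the first term is at most $V(x',z+\sigma_I\hat e-(0,\zeta G))$. Monotonicity in $y$ then gives
$$F_I(x',z)\le\frac1{\zeta G}\int_{-\zeta G}^0\big|V(x',z+\sigma_I\hat e+(0,w))-V(x',z+(0,w))\big|\,dw.\tag{14}$$

Fix $x'$ and a block $J$ that meets $I^+$. Since $I$ is clean, $J$ has level $G$. Consider the times $s\in I^+\cap J$ with $x'\in A_s$, and let $s_0$ be one of them, if any exists. The segments $Z_s+\{0\}\times[-\zeta G,0]$ are disjoint, and they lie in $Z_{s_0}+\mathcal R_0$. By (13) and (14), the sum of $F_I(x',Z_s)$ over these times is at most $840\,\ell B\delta/\zeta$.

Let $n_I$ be the number of blocks that meet $I^+$. Summing over $J$ and integrating over $x'$, we obtain
$$\frac1{\ell_I}\sum_{s\in I^+}\int_{A_s}F_I(x',Z_s^-)\,\nu(dx')\le\frac{1680\,n_IB^2\delta}{\zeta}.\tag{15}$$

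**Step 6: Add up the gains.** By Lemma 1(2), $\mathbb EV(X_\tau,Z_\tau)-V(x,H,\Delta)$ is at most
$$\bar q\;\mathbb E\sum_I\frac1{\ell_I}\sum_{s\in I^+}F_I(X_s,Z_s^-).$$
Condition each summand on $\mathcal F_{s-1}$ and use Assumption 1, taking $A_s$ for the type of $I$. The expression is at most
$$\bar q\;\mathbb E\sum_I\frac1{\ell_I}\sum_{s\in I^+}\Big(\mathbf 1_{\{X_s\notin A_s\}}+\min\Big\{1,\int_{A_s}F_I(x',Z_s^-)\,\nu(dx')\Big\}\Big).$$
We bound the sum along each path. A block that is not clean contributes at most $2$, and a clean block contributes at most the right side of (15). Every block meeting $I^+$ starts in the window of $I$, so (F1) gives $\sum_In_I\le4L\cdot C_0QL$. With (11), the total is
$$O\Big(\frac{\bar qL^2\Lambda}{\delta^2}\Big)+O\Big(\frac{\Lambda LB^2\delta}{\zeta}\Big)=O\Big(\frac{L^9}{\varepsilon^2Q\delta^2}\Big)+O\Big(\frac{B^2L^7\delta}{\varepsilon^2}\Big),$$
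with constants depending only on $C_0$ and $C_1$. The choice of $C_2$ makes the second term at most $\varepsilon/4$. The choice of $C$ then does the same for the first. Combining this with (10) proves the theorem. ∎

### 3.3 Small Certificates and Their Computation

We obtain barriers by smoothing the functions $V_j$. One jump pays for each change of mode, and Theorem 2 pays for all the jumps.

**Theorem 3 (Converse of Polylogarithmic Size).** There is an absolute constant $C'$ with the following property. Suppose Assumption 1 holds and $\varepsilon\in(0,1/2]$. Then there are integers $m,D,\Delta$, depending only on $B,N,\varepsilon$, with
$$\Delta\le B^4(L/\varepsilon)^{C'},$$
such that for every $1\le k\le N+1$ the conditions of Theorem 1 have a solution with
$$\overline p(x)\le p^+(x,k-\Delta)+\varepsilon\qquad\text{for all }x\in S.$$
The solution consists of at most $B^8(L/\varepsilon)^{C'}$ functions. If $D>H$, the certificate is understood to be empty, with $\overline p=1$.

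*Proof.* We prove the bound with $2\varepsilon$ and then halve $\varepsilon$. Take $Q,R,\eta$ from Theorem 2, and put $m=\lceil\log_2(12HL^2/\varepsilon)\rceil$. Let $D$ be the least power of two that is at least $54m/\eta$. Set
$$c=3D,\qquad\Delta=8(Q+Rc),\qquad\chi=9m/D\le\eta/6 .$$
There are $O(L^2D^2)$ barriers, which gives the stated sizes. If $D>H$, then $\Delta\ge k$ and $p^+(x,k-\Delta)=1$. So assume $D\le H$.

**Step 1: Construction.** Extend $V_j$ to real $t\ge0$ by rounding $t$ down, and by zero to $t<0$. For $\mu=(T,Y)$ and $\gamma=(\gamma_t,\gamma_y)$, put
$$v_{\mu,\gamma}(x)=\mathbb E\,V_{\operatorname{rk}\mu}\big(x,\gamma+\xi_\mu+(0,\chi Y)\big)+2\beta\gamma_t+6\beta H\operatorname{rk}\mu.\tag{16}$$
The last two terms total at most $6\beta HL^2\le\varepsilon$, so the values lie in $[0,2]$. If $\gamma$ is near $z=(t,y)$, then every position $(t_1,y_1)$ averaged in (16) satisfies
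$$|t_1-t|\le\chi T,\qquad y\le y_1\le y+2\chi Y.\tag{17}$$

**Step 2: Drift.** Averaging over translations preserves the inequality of Lemma 1(2). By Proposition 2, the first term of (16) satisfies (2) with $-\beta$ in place of $\beta$. Interpolation is exact on affine functions, so the other two terms contribute a margin of $2\beta$. Hence (2) holds.

**Step 3: Switching.** Let $z=(t,y)$, $\gamma$ and $\gamma'$ be as in the switching condition. Let $(t_1,y_1)$ and $(t_2,y_2)$ be positions averaged in $v_{\mu,\gamma}$ and $v_{\mu(z),\gamma'}$, respectively. By (17), $y_1\ge y$ and $\lfloor t_1\rfloor\ge T/2$. Moreover,
$$\big|\lfloor t_1\rfloor-\lfloor t_2\rfloor\big|\le3\chi T\le\eta\lfloor t_1\rfloor,\qquad y_2\le y+2\chi\max(D,2|y|)\le y+\eta|y|+c .$$
One jump from $(\lfloor t_1\rfloor,y)$ and monotonicity give
$$V_{\operatorname{rk}\mu}(x,t_1,y_1)\ge V_{\operatorname{rk}\mu(z)}(x,t_2,y_2).$$
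The last two terms of (16) are ordered the same way, because $2\beta\gamma_t'\le6\beta H$.

**Step 4: Terminal condition.** Here $T=D$, so (17) gives $0\le t_1\le2D$ and $y_1\ge-D$. One jump raises the lead to at least $2D$. By Lemma 1(4), $V_{\operatorname{rk}\mu}(x,t_1,y_1)=1$.

**Step 5: The bound.** As in Step 3, one jump from $(H,0)$ dominates every position averaged in a barrier that enters $\overline p$. All ranks are less than $R$. By Theorem 2 and Lemma 1(1),
$$\overline p(x)\le V_R(x,H,0)+\varepsilon\le p^+(x,k-\Delta)+2\varepsilon.\qquad∎$$

**Corollary 1 (Two-Sided Bounds).** Under Assumption 1, both bounds in (1) have certificates with the size and slack of Theorem 3. For each initial state, each bound is within $2\varepsilon$ of the probability it bounds for all but at most $\Delta/\varepsilon$ values of $k$.

*Proof.* The event $N_{\mathcal T}(N)<k$ equals $\{\sum_{s=0}^N(1-r(X_s))\ge H-k+1\}$. Apply Theorems 1 and 3 to $1-r$ with this threshold, and subtract the result from one to obtain $\underline p$. For the last claim, monotonicity and telescoping give $\sum_k\big(p^\pm(x,k-\Delta)-p^\pm(x,k)\big)\le\Delta$. ∎

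For an uncontrolled system $p^+=p^-$, so the two certificates enclose the finite-horizon probability studied in [22].

**Corollary 2 (Finite MDPs).** Given an explicitly listed finite MDP with rational probabilities, an initial state, and $N,k$ in binary, one can compute bounds satisfying (1) with $\Delta\le|S|^4(L/\varepsilon)^{C'}$. The algorithm is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.

*Proof.* Take $B=|S|$. Minimizing $\overline p$ at the initial state, subject to the conditions of Theorem 1, is a linear program in the values $v_{\mu,\gamma}(x)$. It has polynomially many variables and constraints, and the constraints can be listed by intersecting rectangles. The coefficients are rationals with $O(m(L+\log m))$ bits, multiplied by transition probabilities. Theorems 1 and 3 bound the optimum from both sides. The same applies to $1-r$. ∎

The slack cannot be removed from Corollary 2, and it must grow almost linearly with the number of states.

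**Theorem 4 (Necessity of Slack).** Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Given a finite MDP and $N,k$ in binary, it is NP-hard to compute a number in
$$\big[p^+(x,k+\Delta)-\varepsilon,\ p^+(x,k-\Delta)+\varepsilon\big],\qquad\Delta=\lfloor|S|^{1-\alpha}\rfloor.$$

*Proof.* See the Appendix.

**Remark 1 (Scope).** The exponents above are large and have not been optimized, so the results are asymptotic. On a continuous state space, Theorem 3 bounds the number of barriers but says nothing about their degree or other description length. The certificates bound optimal values and do not supply a controller.

## 4 Illustrating Examples

**Example 1 (Nonlinear Dynamics with Gaussian Noise).** Let $X_{s+1}=F(X_s,u_s)+\sigma d_s$, where $d_s$ is standard Gaussian in $\mathbb R^n$, and let $\mathcal X$ be bounded. Take $\nu$ to be $(2\pi\sigma^2)^{-n/2}$ times Lebesgue measure on $\mathcal X$, plus a unit atom at $\partial$. Then Assumption 1 holds for every measurable $F$, with
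$$B=1+\operatorname{vol}(\mathcal X)\,(2\pi\sigma^2)^{-n/2}.$$
Escape from a stable region can take time $e^{a/\sigma^2}$ for a constant $a>0$. On such horizons, with $n$ and $\mathcal X$ fixed, the certificate size and the slack are still polynomial in $1/\sigma$ and $1/\varepsilon$.

**Example 2 (A Narrow Transition).** Let $X_{s+1}=d_s$ be uniform on $\mathcal X=[0,1]$, with $\mathcal T=[0,1/2]$ and $X_0\notin\mathcal T$. The occupation time is binomial, and its tail falls in a window of width about $\sqrt N$ around $N/2$. A slack proportional to $N$ gives no information there. Every binomial probability is $O(N^{-1/2})$, so Corollary 1 has error $\varepsilon+O(\Delta/\sqrt N)$ for every $k$. This tends to $\varepsilon$ as $N\to\infty$.

**Discussion.** Theorem 2 needs some dependence on $B$. Let $H$ be even, $k=H/2$ and $j=\lfloor\eta H/8\rfloor$. Consider a deterministic system that is in the target for exactly the first $k-j$ instants. One jump at the peak of its lead makes it succeed, although $V(x,H,\Delta)=0$ for every $\Delta<j$. This system has order $H$ states.

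Assumption 1 also fails for the two examples in [22], which have two-valued disturbances on an interval. For those systems only soundness is guaranteed.

## 5 Conclusion

Under dominated transitions, finite-horizon constrained occupation time can be verified without a clock or a counter. The number of barriers and the slack in the visit requirement are polynomial in $B$, $\log N$ and $1/\varepsilon$. For finite MDPs this gives a polynomial-time algorithm, and a slack polynomial in the number of states is unavoidable unless P = NP.

Three questions remain open here: the right power of $B$ in the slack, the efficient synthesis of a controller with a matching guarantee, and the extension to games. In games Lemma 1(2) fails, so the proof of stability does not carry over.

## References

1. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D.: Complete ω-regular supermartingale certificates. arXiv:2605.21134 (2026)
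2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
3. Baier, C., Daum, M., Dubslaff, C., Klein, J., Klüppelholz, S.: Energy-utility quantiles. NFM (2014)
4. Balaji, N., Kiefer, S., Novotný, P., Pérez, G.A., Shirmohammadi, M.: On the complexity of value iteration. ICALP (2019)
5. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete-Time Case. Academic Press (1978)
6. de Farias, D.P., Van Roy, B.: The linear programming approach to approximate dynamic programming. Oper. Res. 51(6) (2003)
7. Haase, C., Kiefer, S.: The odds of staying on budget. ICALP (2015)
8. Hartmanns, A., Junges, S., Katoen, J.-P., Quatmann, T.: Multi-cost bounded reachability in MDP. TACAS (2018)
9. Krylov, N.V.: On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. Probab. Theory Relat. Fields 117 (2000)
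10. Mazouz, R., Laurenti, L., Lahijanian, M.: Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816 (2026)
11. Norris, J., Peres, Y., Zhai, A.: Surprise probabilities in Markov chains. arXiv:1408.0822 (2014)
12. Prajna, S., Jadbabaie, A., Pappas, G.J.: A framework for worst-case and stochastic safety verification using barrier certificates. IEEE Trans. Autom. Control 52(8) (2007)
13. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
14. Sogokon, A., Ghorbal, K., Tan, Y.K., Platzer, A.: Vector barrier certificates and comparison systems. FM (2018)
15. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. STOC (1973)
16. Tseng, P.: Solving H-horizon, stationary Markov decision problems in time proportional to log(H). Oper. Res. Lett. 9(5) (1990)
17. Wang, P., Bai, J., Zhang, M., Ong, C.-H.L.: Quantitative verification of omega-regular properties in probabilistic programming. arXiv:2512.21596 (2025)
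18. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
19. Xue, B.: Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. Automatica 187, 112919 (2026)
20. Xue, B., Ong, C.-H.L.: Quantitative verification of finite-time constrained occupation measures for continuous-time stochastic systems. arXiv:2604.19014 (2026)
21. Xue, B., Ong, C.-H.L.: Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318 (2026)
22. Xue, B., Wang, P., Ong, C.-H.L.: Quantitative verification of constrained occupation time for stochastic discrete-time systems. arXiv:2604.17902 (2026)

## Appendix

*Proof of Theorem 4.* We use the following consequence of [2, 13]. For every $\delta>0$ there is an alphabet size $a$ such that, given a list of two-variable constraints over $\{0,\dots,a-1\}$, it is NP-hard to distinguish two cases: some assignment satisfies all constraints, or every assignment satisfies at most a fraction $\delta$. Fix $\delta<1-2\varepsilon$.

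**Step 1: Encode assignments.** Give the variables distinct primes $p_i\ge a$ of polynomial magnitude, and put $M=\prod_ip_i$. An integer $z$ encodes the assignment $i\mapsto(z\bmod p_i)\bmod a$. By the Chinese remainder theorem, every assignment is encoded by some $0\le z<M$. Summing over the constraints $(i,j)$, put
$$s=1+\sum_{(i,j)}p_ip_j,\qquad\Delta_0=(6s)^{\lceil1/\alpha\rceil},\qquad w=2\Delta_0+1 .$$

**Step 2: Build the MDP.** A *round* is a path of $2w$ safe states. It is *early* if exactly its first $w$ states are targets, and *late* if exactly its last $w$ states are.

The system starts in a late waiting round. At the end of this round the controller either repeats it or starts a test. A test picks a constraint $(i,j)$ uniformly at random and enters a cycle of $p_ip_j$ rounds, numbered from $0$. Round $z$ of this cycle is early if $z$ encodes an assignment satisfying the constraint, and late otherwise.

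The MDP has $2ws+1\le6s\Delta_0\le\Delta_0^{1+\alpha}$ states, counting $\partial$. So it has polynomial size, and $\lfloor|S|^{1-\alpha}\rfloor\le\Delta_0$.

**Step 3: Compute the value.** Take $N+1=2wM+w$ and $k=wM+\Delta_0+1$. The horizon consists of $M$ full rounds and the first half of one more. The occupation time is $wM+w$ if this last round is early, and $wM$ otherwise.

If the controller waits for $b\in\{1,\dots,M\}$ rounds, the last round has number $M-b$ modulo the cycle length. If it waits longer, the last round is late. Hence, for every $k'$ with $|k'-k|\le\Delta_0$, the value $p^+(x,k')$ equals the largest fraction of constraints satisfied by one assignment. An approximation within $\varepsilon$ therefore distinguishes the two cases. ∎
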